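# Optimal Growth with Cobb–Douglas Technology: When Does the Value Function Have a Closed Form?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the deterministic, discrete-time, one-sector growth model with isoelastic or logarithmic utility, Cobb–Douglas production and linear depreciation. We prove that its value function and its optimal policy satisfy an algebraic differential equation if and only if utility is logarithmic and depreciation is complete. For all other parameter values, and on any interval, neither can be written as a finite formula built from algebraic, elementary, hypergeometric or elliptic functions, their primitives and their inverses. The Brock–Mirman example is thus the only solvable case of this model.

## 1 Introduction

When the technology has constant returns and utility is homogeneous or logarithmic, the form of the value function is known in advance. Alvarez and Stokey (1998) built their treatment of unbounded returns on this fact. With one capital good, it gives an explicit solution.

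Le Van and Morhaim (2002) observed that this leaves out the usual case of strictly decreasing returns. There they characterize the value function by the Bellman equation and transversality conditions, and obtain it as a limit of iterates. Rincón-Zapatero and Rodríguez-Palmero (2003), Kamihigashi (2014), and Ma, Stachurski and Toda (2022) prove existence, uniqueness and convergence under other hypotheses. These results do not say whether the limit can be written down.

With Cobb–Douglas production, one solvable case is known: logarithmic utility with complete depreciation (Brock and Mirman, 1972). It is routinely asserted that there is no other, and this is the usual reason for turning to numerical methods. We know of no proof, even for a single set of parameters. The assertion is not obvious. In continuous time the same model has an explicit solution when the curvature of utility equals the capital share (Smith, 2006), and hypergeometric functions solve cases of the Lucas–Uzawa model (Boucekkine and Ruiz-Tamarit, 2008).

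In this paper we prove the assertion. We admit as a closed form any analytic solution of a polynomial differential equation, of any order. For isoelastic or logarithmic utility, and for every capital share in $]0,1[$, discount factor in $]0,1[$ and depreciation rate in $[0,1]$, we show:

> *Outside the Brock–Mirman case, neither the value function nor the optimal policy satisfies such an equation on any interval.*

The proof uses the singularities of the model at zero and infinite capital, which are also the source of unbounded returns.

Section 2 gives the model and defines closed forms. In section 3 we show that the Euler equations and the primitives yield no finite relation that singles out optimal paths. In section 4 we deduce that a closed form would produce a differential equation invariant under the whole Euler dynamics. In section 5 we show that there is no such equation. Section 6 contains the theorem and compares it with earlier work. Section 7 gives examples.

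## 2 The Model

The problem is

$$
\begin{cases}
\text{Maximize } \sum_{t=0}^{\infty}\beta^t u(c_t)\\[2pt]
\text{s.t. } c_t+k_{t+1}\le f(k_t),\quad c_t\ge0,\quad k_t\ge 0,\\[2pt]
k_0>0 \text{ is given.}
\end{cases}
$$

We assume throughout:

**(H1)** $u(c)=c^\theta/\theta$ with $\theta<1$, $\theta\ne0$, or $u(c)=\ln c$, in which case we put $\theta=0$.

**(H2)** $f(k)=Ak^\alpha+(1-\delta)k$, with $A>0$, $0<\alpha<1$, $0\le\delta\le1$.

**(H3)** $0<\beta<1$.

We write
$$\sigma=1-\theta,\qquad \gamma=1-\delta,\qquad \rho(k)=(\beta f'(k))^{1/\sigma}.$$

Let $V$ be the value function, $g$ the optimal policy, and $C(y)$ optimal consumption when output is $y=f(k)$. Existence and the Bellman equation are given by Le Van and Morhaim (2002). The following facts are standard consequences of strict concavity (Stokey, Lucas and Prescott, 1989; Le Van and Dana, 2003).

The optimal path is unique and interior. It converges monotonically to the stock $k^*$ defined by $\beta f'(k^*)=1$. The functions $g$ and $C$ are continuous and strictly increasing, and
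$$g(k)=f(k)-C(f(k)),\qquad V'(k)=C(f(k))^{-\sigma}f'(k).\tag{1}$$
The Euler equation $c_{t+1}=\rho(k_{t+1})c_t$ holds. Hence the *Euler map*
$$\Phi(y,c)=\big(f(y-c),\ c\,\rho(y-c)\big)$$
sends the graph of $C$ into itself, and
$$y=k+\frac{C(f(k))}{\rho(k)}\quad\text{when } k=y-C(y).\tag{2}$$
By (2), $g$ is a bijection of $]0,\infty[$. We denote the steady state of $\Phi$ by $(y^*,c^*)$.

**Definition.** A real analytic function $h$ on an open interval is *differentially algebraic* if $Q(x,h(x),h'(x),\dots,h^{(n)}(x))\equiv0$ for some $n$ and some nonzero real polynomial $Q$.

**Comments on the definition**

The class contains the algebraic functions, the exponential, the logarithm, all real powers, and the hypergeometric, Bessel, Lambert and elliptic functions. It is stable under arithmetic operations, differentiation, integration, composition and local inversion (see Rubel, 1989). So it contains every finite formula made from these ingredients, with arbitrary real constants. It does not contain all infinite series or products, nor the Gamma function of the variable.

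**Lemma 1** *The functions $V,g,C$ are analytic on $]0,\infty[$. Moreover $C'<1$ and $\mu:=g'(k^*)\in\,]0,1[$.*

**Proof:** The Jacobian matrix of $\Phi$ at $(y^*,c^*)$ is
$$\begin{pmatrix}1/\beta&-1/\beta\\ c^*\rho'(k^*)&1-c^*\rho'(k^*)\end{pmatrix}.$$
Its characteristic polynomial equals $1/\beta$ at $0$ and $c^*\rho'(k^*)<0$ at $1$. The steady state is therefore a saddle, with a stable eigenvalue $\mu\in\,]0,1[$ and stable direction $(1,1-\beta\mu)$. The local stable manifold is the graph of an analytic function of $y$. Optimal paths converge monotonically, so this function is $C$, and $g'(k^*)=\mu$.

If $C$ is analytic near $f(k)$, the right side of (2) is analytic near $k$, with derivative at least $1$. Then $C$ is analytic near $y$ and $C'(y)<1$. Every optimal path reaches a neighborhood of $y^*$, so this holds for all $y$. We conclude by (1).

Q.E.D.

## 3 The Graph of the Optimal Policy

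Let $\Delta=\{(y,c):y>0,\ 0\le c\le C(y)\}$. Since $f$ and $C$ increase and $\rho$ decreases, $\Phi(\Delta)\subset\Delta$. On $\Delta$ put
$$(y_t,c_t)=\Phi^t(y,c),\qquad k_{t+1}=y_t-c_t.$$
Let $\mathcal R$ be the real algebra generated by $y$, $c$ and
$$k_t^{-1},\quad k_t^{\alpha},\quad f'(k_t)^{-1},\quad \rho(k_t)\qquad(t\ge1).$$
Its elements are analytic near $\Delta$. It is an integral domain, stable under $\partial_y$, $\partial_c$ and composition with $\Phi$. We shall exclude the following property:

**(R)** Some nonzero $R\in\mathcal R$ vanishes on the graph of $C$.

We use a theorem of Miller (1994). *The real field with all power functions is o-minimal. A function of one variable definable in it is, near $0$ or near $+\infty$, either identically zero or equivalent to $ax^r$ with $a\neq0$.*

If (R) holds, the graph of $C$ lies in a definable set with empty interior, namely the zero set of $R$ in a connected definable neighborhood of $\Delta$. By cell decomposition, after removing finitely many values of $y$, this set is over each remaining interval a finite disjoint union of continuous graphs. Since $C$ is continuous, **(R) implies that $C$ is definable**. If $\alpha$ and $\sigma$ are rational, the same argument shows that $C$ is semialgebraic.

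**Lemma 2** *Property (R) fails in each of the following cases: $\sigma<1$; $\sigma=1$ and $\gamma>0$; $\sigma>1$ and $\gamma=0$.*

**Proof:** Put $Y(y)=yC(y)^{-\sigma}$ and $q(k)=kf'(k)/f(k)\in[\alpha,1[$. Along the optimal path from $y_0=y$, the Euler equation gives
$$Y(y)=c_0^{1-\sigma}+\beta q(k_1)Y(y_1)=\sum_{t\ge0}\beta^tq(k_1)\cdots q(k_t)\,c_t^{1-\sigma}.$$
Let $y\to0$ in the first two cases and $y\to\infty$ in the third. For fixed $t$, the quantities $y_t,c_t,k_{t+1}$ have the same limit as $y$. In the third case this follows from (2) and $\rho(\infty)=0$. Also $c_t^{1-\sigma}\le(c^*)^{1-\sigma}$.

By dominated convergence $Y\to\bar Y$, where $\bar Y=0$ if $\sigma\ne1$ and $\bar Y=1/(1-\alpha\beta)$ if $\sigma=1$. In the latter case $q>\alpha$. Thus $Z=Y-\bar Y$ satisfies, in all three cases,
$$Z>0,\qquad Z\to0,\qquad Z(y)\ge\alpha\beta Z(y_1).$$

Assume (R). Then $C$ and $Z$ are equivalent to powers of $y$, so $Z\sim aC^s$. Here $s>0$ in the first two cases and $s<0$ in the third. Hence $Z(y_1)/Z(y)\sim\rho(k_1)^s\to\infty$, a contradiction.

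Q.E.D.

**In the next three lemmas, $\sigma>1$ and $\gamma>0$.** Put
$$\kappa=\alpha+\frac{1-\alpha}{\sigma},\qquad \lambda=\frac\alpha\kappa,\qquad \eta=\frac{1-\kappa}{\kappa},\qquad D=\frac{1-\alpha}{1-\kappa}=\frac{\sigma}{\sigma-1}.$$
Then $\alpha<\lambda<1<D$ and $\eta>0$. With $\varepsilon=\gamma k^{1-\alpha}/A$, we can write
$$\frac{k\rho(k)}{f(k)}=\tau U,\qquad U=\frac{(1+\varepsilon/\alpha)^{1/\sigma}}{1+\varepsilon},$$
where $\tau$ is a positive constant times $k^{1-\kappa}$. So $\varepsilon=\varepsilon_*\tau^D$ with $\varepsilon_*>0$. Let $x(k)$ be the optimal ratio of saving to consumption when saving is $k$. Define $X$ by $x(k)=\tau X(\tau)$.

**Lemma 3** *Let $\tau_+$ be the value of $\tau$ at $g(k)$. For some constant $B>0$,*
$$X(\tau)=U\cdot\big(1+\tau_+X(\tau_+)\big),\qquad \tau_+=B\tau^\lambda\left[\frac{(1+\varepsilon)X(\tau_+)}{1+\tau_+X(\tau_+)}\right]^\eta.\tag{3}$$
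*As $k\to0$, we have $X\to1$, $C(f(k))\sim Ak^\alpha$, and $g(k)\sim\mathrm{const}\cdot k^\lambda$.*

**Proof:** Put $x_+=x(g(k))$. The Euler equation and the resource constraint read
$$x(k)=\tau U(1+x_+),\qquad g(k)=f(k)\frac{x_+}{1+x_+}.$$
Raising the second equation to the power $1-\kappa$ and collecting the powers of $\tau_+$ gives (3).

Choose $\hat k<k^*$ with $\tau U\le1/2$ on $]0,\hat k]$. There $x\le(1+x_+)/2$, and every path starting there enters $[\hat k,k^*]$. So $x$ is bounded near $0$. Hence $x\to0$ and $X\to1$. The two equivalents follow.

Q.E.D.

**Lemma 4** *If $\alpha$ and $\sigma$ are rational, (R) fails.*

**Proof:** Assume (R). Then $X$ is semialgebraic and has a Puiseux expansion
$$X=1+\sum_{e\in\mathcal S}X_e\tau^e,\qquad X_e\ne0,$$
where $\mathcal S$ is a set of positive rationals with a common denominator. We shall contradict this by following the denominators through (3).

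*Step 1: the recursion on exponents.* Let $v(z)\sim z$ solve $v=z[X(v)/(1+vX(v))]^\eta$. Define
$$\Theta(z)=\frac{vX(v)}{z}=X(v)^{1+\eta}(1+vX(v))^{-\eta}=\sum_{e\ge0}\Theta_ez^e.$$
Successive substitution gives
$$\Theta(z)=1+(1+\eta)(X(z)-1)-\eta z+\cdots,\tag{4}$$
where every omitted exponent is a sum of at least two elements of $\mathcal S\cup\{1\}$.

By (3), $X=U\cdot(1+z\Theta(z))$ with $z=B\tau^\lambda(1+\varepsilon)^\eta$. Put $\psi(e)=\lambda(1+e)$ and $\nu=\varepsilon_*\big(\frac1{\alpha\sigma}-1\big)$. Then
$$X=1+\sum_{e\ge0}B^{1+e}\Theta_e\,\tau^{\psi(e)}+\nu\tau^D+\cdots.\tag{5}$$
The omitted exponents are $jD$ with $j\ge2$, and $\psi(e)+jD$ with $j\ge1$ and $\Theta_e\ne0$. They are all at least $D+\lambda$. In particular $\min\mathcal S=\lambda$ and $X_\lambda=B$.

Choose a prime $p$ with $|\lambda|_p>1$. If $\lambda>1/2$, choose it so that $|2\lambda|_p>1$, which is possible because $1<2\lambda<2$. The *level* $\ell(e)$ is the least integer $n\ge0$ with $|e|_p\le|\lambda|_p^n$. The level of a sum is at most the largest level of its terms, and $\ell(1)=0$. For $n\ge1$, we have $\ell(\psi(e))>n$ if and only if $\ell(e)\ge n$.

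Let $e_n$ be the least element of $\mathcal S$ of level at least $n$, so that $e_1=\lambda$. Levels are bounded on $\mathcal S$. Let $J\ge2$ be the first index for which $e_J$ does not exist. For $1\le n<J$, (4) shows that $e_n$ is also the least exponent of $\Theta$ of level at least $n$. Then (5) gives:

(a) if $\psi(e_n)<D$ or $\ell(D)\le n$, then $e_{n+1}$ exists and equals $\psi(e_n)$;

(b) if $\psi(e_n)>D$, $\ell(D)>n$ and $\nu\ne0$, then $e_{n+1}$ exists and equals $D$.

*Step 2: a first chain of exponents.* By (a) with $n=J-1$, we have $\ell(D)\ge J$. The number $s_n=\psi^n(0)=\lambda+\dots+\lambda^n$ has level $n$. By (a), there is a least $M\le J$ with $s_M\ge D$, and $e_n=s_n$ for $n<M$. Therefore
$$1<D<\frac{\lambda}{1-\lambda}=\frac{\alpha\sigma}{1-\alpha}.$$
This implies $\lambda>1/2$, $\psi(D)>D$ and $\alpha\sigma>1$, so $\nu\ne0$. If $s_M>D$, then (b) gives $e_M=\dots=e_J=D$, which is impossible. Hence $D=s_M$, and comparison of levels gives $M=J$.

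*Step 3: a second chain.* Put $r_n=\psi^n(1)=s_n+\lambda^n$. By the choice of $p$, $r_n$ has level $n$. For $1\le n\le J$ we have $r_n<D+\lambda$ and $r_n\ne D$. So (5) gives
$$X_{r_n}=B^{1+r_{n-1}}\Theta_{r_{n-1}}.\tag{6}$$

By (5), an element $e'\le1$ of $\mathcal S$ equals $\psi(e)$ for some exponent $e<e'$ of $\Theta$. As $e<1<2\lambda$, (4) shows that $e=0$ or $e\in\mathcal S$. By induction, $e'$ is one of the $s_n$. These have positive level, so $1\notin\mathcal S$. Thus $\Theta_1=-\eta$, and $X_{2\lambda}=-\eta B^2$ by (6).

The only way to write $2\lambda$ as a sum of several elements of $\mathcal S\cup\{1\}$ is $\lambda+\lambda$. Using $v^\lambda=z^\lambda(1+\eta\lambda Bz^\lambda+\cdots)$, we get
$$\Theta_{2\lambda}=(1+\eta)\left[X_{2\lambda}+\eta\left(\lambda+\tfrac12\right)B^2\right]=\eta(1+\eta)\left(\lambda-\tfrac12\right)B^2\ne0.$$

For $2\le n<J$, a sum of several elements of $\mathcal S\cup\{1\}$ that has level $n$ is at least $s_n+\lambda>r_n$. Hence $\Theta_{r_n}=(1+\eta)X_{r_n}$. By (6) and induction, $X_{r_J}\neq0$. But $r_J$ has level $J$, a contradiction.

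Q.E.D.

For irrational exponents we use two facts from Ax (1971); see also Rosenlicht (1976). Let $\mathcal F$ be the field of real meromorphic functions on $]0,\infty[$. Let $\Omega$ be its space of Kähler differentials over $\mathbb R$, and put $[h]=dh/h$.

**(A1)** *The map $(\mathcal F^\times/\mathbb R^\times)\otimes_{\mathbb Z}\mathbb R\to\Omega$, $h\otimes r\mapsto r[h]$, is injective.*

**(A2)** *Consider forms $\sum_jr_{ij}[h_j]$ with real coefficients such that $\sum_jr_{ij}h_j'/h_j=0$. If they are linearly independent over $\mathbb R$, they are linearly independent over $\mathcal F$.*

**Lemma 5** *If $\alpha$ or $\sigma$ is irrational, (R) fails.*

**Proof:** In this proof all variables are taken along the optimal path, as functions of $k_0=k$. Put $w_t=Ak_t^\alpha$, $\varphi_t=f'(k_t)$ and $\varepsilon_t=\gamma k_t/w_t$. Then
$$c_t+k_{t+1}=w_t+\gamma k_t,\qquad \varphi_t=\alpha w_t/k_t+\gamma.\tag{7}$$
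Let $E$ be the shift $h\mapsto h\circ g$. Let $\mathcal M$ be the $\mathbb Q$-span of the logarithms of all $k_t,w_t,c_t,\varphi_t$, modulo constants. It is a finitely generated $\mathbb Q[E]$-module.

*Step 1: $\mathcal M$ is free.* Let $h$ be a real linear combination of these logarithms. Suppose that $Q(E)h$ is constant for a nonzero real polynomial $Q$. We claim that $h$ is constant.

The Koenigs function $\zeta=\lim_t\mu^{-t}(k_t-k^*)$ is analytic on $]0,\infty[$. It is a coordinate near $k^*$ and satisfies $E\zeta=\mu\zeta$. Write $h=\sum h_n\zeta^n$ near $k^*$. Then $Q(\mu^n)h_n=0$ for $n\ge1$, so $h$ is a polynomial in $\zeta$.

Along a backward orbit $k_{-n}$ above $k^*$, $|\zeta|$ grows like $\mu^{-n}$. On the other hand, the inequalities $c_t\le(\beta\gamma)^{-1/\sigma}c_{t+1}$ and $\gamma k_t\le c_t+k_{t+1}$ give $h(k_{-n})=O(n)$. This proves the claim.

So $\mathcal M$ has no torsion, and is free. If $\alpha$ is irrational, the claim also shows that $\ln k_0$ and $\ln w_0$ are independent over $\mathbb Q[E]$.

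*Step 2: independence.* By (A1), the free $\mathbb R[E]$-module $\mathcal M\otimes_{\mathbb Q}\mathbb R$ embeds in $\Omega$. Consider its elements
$$a_t=[w_t]-\alpha[k_t],\qquad b_t=[\varphi_{t+1}]+\sigma[c_t]-\sigma[c_{t+1}].$$
They are of the type considered in (A2). The $a_t$ vanish exactly when $\alpha$ is rational, and the $b_t$ exactly when $\sigma$ is rational. We claim that the nonzero ones are independent over $\mathbb R$, hence over $\mathcal F$.

Each nonzero family is independent, by freeness. It remains to exclude a relation $Q_1(E)a_0=Q_2(E)b_0$, with $Q_1,Q_2\ne0$, when both exponents are irrational.

Suppose there is one. Divide $\mathcal M$ by the submodule generated by $\ln k_0$ and $\ln w_0$, and then by the torsion. The image of $b_0$ vanishes. Since $\sigma$ is irrational, so do the images of $E\ln\varphi_0$ and $(1-E)\ln c_0$. Hence $\mathcal M$ has rank $2$.

The plane $\mathcal M/E\mathcal M$ is spanned by the classes $\bar k,\bar w,\bar c,\bar\varphi$ of the four logarithms of date $0$. We regard their exterior products as rational numbers. Reducing $a_0\wedge b_0=0$ modulo $E$ gives $(\bar w-\alpha\bar k)\wedge\bar c=0$. So
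$$\bar w\wedge\bar c=\bar k\wedge\bar c=0.$$

Let $\mathcal E_t$ be the field generated over $\mathbb R$ by the variables of dates at least $t$. The $a_t$ are independent over $\mathcal F$, so $\mathcal E_0$ has infinite transcendence degree. It follows that $\mathcal E_0$ is transcendental over $\mathcal E_1$. Otherwise the variables of date $0$ would be algebraic over those of dates $1,\dots,m$, and shifting would bound the transcendence degree by $4m$.

Take a nonzero derivation $\partial$ of $\mathcal E_0$ that vanishes on $\mathcal E_1$. The map $\ln h\mapsto\partial h/h$ defines a nonzero linear form on the plane $(\mathcal M/E\mathcal M)\otimes\mathcal E_0$. By (7) it annihilates
$$\frac{c_0}{w_0}\bar c-\bar w-\varepsilon_0\bar k\qquad\text{and}\qquad(\alpha+\varepsilon_0)\bar\varphi-\alpha(\bar w-\bar k).$$
These two vectors are therefore collinear:
$$\frac{c_0}{w_0}(\alpha+\varepsilon_0)\,\bar c\wedge\bar\varphi=(\alpha+\varepsilon_0)\big(\bar w\wedge\bar\varphi+\varepsilon_0\,\bar k\wedge\bar\varphi\big)+\alpha(1+\varepsilon_0)\,\bar w\wedge\bar k.$$

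Now $c_0/w_0=1+\varepsilon_0-k_1/w_0$. By Lemma 3, $k_1/w_0$ is of order $\varepsilon_0^{(\lambda-\alpha)/(1-\alpha)}$ near $0$, with an exponent in $]0,1[$. So $c_0/w_0$ is not a rational function of $\varepsilon_0$, and $\bar c\wedge\bar\varphi=0$.

The right side is then the zero polynomial in $\varepsilon_0$. Evaluating it at $-\alpha$ gives $\bar w\wedge\bar k=0$, and the two remaining products vanish in turn. All six products are zero, which is impossible for vectors that span a plane. The claim is proved.

*Step 3: conclusion.* In $\Omega$ we have
$$dy_t=\varphi_t\,dk_t+w_ta_t,\qquad [\varphi_t]=\frac{\alpha}{\alpha+\varepsilon_t}\big((\alpha-1)[k_t]+a_t\big),\qquad \sigma[c_{t+1}]=\sigma[c_t]+[\varphi_{t+1}]-b_t.\tag{8}$$
Let $\mathcal N$ be the $\mathcal F$-span of the $a_t$ and $b_t$. Modulo $\mathcal N$, (8) is the ordinary chain rule for $\Phi$.

Assume (R). Replacing $R$ by one of its derivatives in $c$, we may suppose that $R_c$ does not vanish identically on the graph. On the graph, $R_y\,dy_0+R_c\,dc_0\in\mathcal N$ and $R_y=-C'R_c$. So, with $\omega_t=dc_t-C'(y_t)\,dy_t$, we have $\omega_0\in\mathcal N$. From (8),
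$$\omega_1-\frac{\rho(k_1)}{1-C'(y_0)}\,\omega_0=\frac{c_1}{\alpha+\varepsilon_1}\left(\frac\alpha\sigma-\frac{k_1f'(k_1)C'(y_1)}{c_1}\right)a_1-\frac{c_1}{\sigma}\,b_0.\tag{9}$$
The coefficient of $a_1$ is not identically zero. Otherwise $C(f(k))$ would be proportional to $k^{\alpha/\sigma}$, contrary to Lemma 3.

Look at the coordinates along the $b_t$ if $\sigma$ is irrational, and along the $a_t$ otherwise. The right side of (9) has exactly one nonzero coordinate. If the coordinates of $\omega_0$ have finite support $I$, those of its shift $\omega_1$ have support $I+1$. So the left side has no nonzero coordinate if $I$ is empty, and otherwise has at least two, at $\min I$ and $\max I+1$. This is a contradiction.

Q.E.D.

**Proposition 1** *If $(\theta,\delta)\ne(0,1)$, no nonzero element of $\mathcal R$ vanishes on the graph of $C$.*

**Proof:** Lemmas 2, 4 and 5 cover all cases.

Q.E.D.

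## 4 An Invariant Differential Equation

Let $L$ be the field of fractions of $\mathcal R$. Let $p_j$ be an indeterminate standing for $d^jc/dy^j$. The map $\Phi$ transforms curves, hence their derivatives. Its pullback is given by
$$\Phi^*p_1=\frac{\rho}{f'}\,\frac{p_1}{1-p_1}+\frac{c\rho'}{f'},\qquad \Phi^*p_j=\frac{\rho\,p_j}{(f')^{j}(1-p_1)^{j+1}}+\cdots\quad(j\ge2).\tag{10}$$
Here $\rho,\rho',f'$ are evaluated at $y-c$. The omitted terms lie in $L[p_1,\dots,p_{j-1},(1-p_1)^{-1}]$.

**Proposition 2** *Suppose that $(\theta,\delta)\ne(0,1)$ and that $C$ is differentially algebraic. Then there exist a nonzero $P\in L[p_1,\dots,p_n]$, a nonzero $\Lambda\in L$ and an integer $N\ge1$ such that*
$$\Phi^*P=\Lambda\,(1-p_1)^{-N}P.\tag{11}$$

**Proof:** By Proposition 1, restriction to the graph of $C$ embeds $L$ in $\mathcal F$. Let $n\ge1$ be the least integer such that $C',\dots,C^{(n)}$ are algebraically dependent over $L$. Their ideal of relations is generated by an irreducible polynomial $P$. Since $C'<1$, $P$ is not divisible by $1-p_1$.

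The graph is invariant, so $\Phi^*P$ also vanishes at $(C',\dots,C^{(n)})$. Hence $P$ divides $\Phi^*P$ in $\mathcal A=L[p_1,\dots,p_n,(1-p_1)^{-1}]$.

We obtain $\Phi^*P$ from $P$ in two operations. The first applies a field embedding $L\to L$ to the coefficients. The second is the substitution (10), which is an isomorphism from a localization of $L[p_1,\dots,p_n]$ onto $\mathcal A$. Neither increases the number of irreducible factors over the algebraic closure of $L$, and no factor of $P$ becomes a unit when $1-p_1$ is inverted. So $\Phi^*P/P$ is a unit of $\mathcal A$. This is (11), with $N\in\mathbb Z$.

Order the monomials in $p_2,\dots,p_n$ lexicographically, starting with $p_n$. Let $a(p_1)\prod_{j\ge2}p_j^{m_j}$ be the leading term of $P$. Compare the poles at $p_1=1$ of the leading coefficients in (11). Since $P\notin L$, we get
$$N\ge\deg a+\sum_{j\ge2}(j+1)m_j\ge1.$$

Q.E.D.

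Equation (11) concerns all solutions of the Euler equation, optimal or not. We study it near the pure accumulation path $c=0$.

Let $K$ be the field generated over $\mathbb R$ by $y$ and the functions $f^t(y)^\alpha$ and $\rho(f^t(y))$, $t\ge0$, where $f^t$ is the $t$-th iterate of $f$. Taylor expansion at $c=0$ embeds $L$ in $K((c))$. Put $z_j=p_j/c$ and give $z_j$ the *weight* $j$. Then (11) is an identity in $K[z_1,\dots,z_n]((c))$.

Write $\Phi=\Psi\circ S$, where
$$S(y,c)=(y-c,c),\qquad\Psi(y,c)=(f(y),\rho(y)c).$$
Then $\Phi^*=S^*\Psi^*$. The operator $S^*$ is the identity up to terms of higher degree in $c$. The operator $\Psi^*$ preserves the degree in $c$. From $\Psi^*p_j=\big(\frac1{f'}\frac{d}{dy}\big)^j(\rho c)$ we get, with $z_0=1$,
$$\Psi^*z_j=(f')^{-j}\Big(z_j+\sum_{i<j}b_{ji}z_i\Big).\tag{12}$$
Each $b_{ji}$ is a polynomial in the ratios $f^{(m+1)}/f'$, with coefficients depending only on $\sigma$. It is homogeneous of weight $j-i$ when $f^{(m+1)}/f'$ has weight $m$.

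A *formal solution* of (11) is a solution with $0\ne P\in K[z]((c))$, $0\neq\Lambda\in K((c))$ and $N\ge1$. Multiplying $P$ by a nonzero element of $K((c))$ gives another one. So we may write
$$P=P_0+cP_1+\cdots,$$
where $P_0$ has highest weight $w$ and one of its coefficients of weight $w$ equals $1$. The terms of degree $0$ in (11) then give
$$\Psi^*P_0=(f')^{-w}P_0.\tag{13}$$

## 5 Nonexistence of an Invariant Equation

### 5.1 Partial depreciation

Let $\mathcal B=\mathbb R[y^{\pm1},y^\alpha,1/f',\rho^{\pm1}]$.

**Lemma 6** *Assume $\gamma>0$.*

*(i) If $a\in K^m$ satisfies $a\circ f=Ma$ for a matrix $M$ over $\mathcal B$, then the components of $a$ are rational functions of $y$ with no pole at $0$.*

*(ii) For integers $i\ge1$ and $w$, the only $a\in K$ with $\rho^i(f')^{-w}\,a\circ f=a$ is $a=0$.*

**Proof:** (i) For large $y$, each element of $K$ is a quotient of functions $y^jH(y^{-1},y^{\alpha-1})$, where $H$ is a convergent power series. A nonzero function of this form has a dominant term. So $a$ continues analytically, for large $|y|$ on the Riemann surface of the logarithm, to the ray
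$$y=\omega x,\qquad x>0,\qquad |\omega|=1,\qquad \arg\omega=\frac{\pi}{1-\alpha}.$$
On this ray
$$f(\omega x)=\omega\tilde f(x),\qquad f'(\omega x)=\tilde f'(x),\qquad \tilde f(x)=\gamma x-Ax^\alpha.$$

Let $x_1<x_0$ be the positive zeros of $\tilde f'$ and $\tilde f$ respectively. The function $\tilde f$ is an analytic diffeomorphism from $[x_0,\infty[$ onto $[0,\infty[$. Its inverse $\chi$ satisfies $\chi^t(0)\to\infty$. Put $\tilde a(x)=a(\omega x)$ and $\tilde M(x)=M(\omega x)$. The matrix $\tilde M$ is analytic on $]x_1,\infty[$. So the equation $\tilde a=(\tilde M\tilde a)\circ\chi$ continues $\tilde a$ analytically to a neighborhood of $[0,\infty[$.

Up to constant factors, the generators of $K$ have become $x$ and
$$x^\alpha,\quad(\tilde f')^{1/\sigma},\quad\tilde f^{\,\alpha},\quad(\tilde f'\circ\tilde f)^{1/\sigma},\quad(\tilde f\circ\tilde f)^\alpha,\ \dots$$
Each is of the form $h^r$, where $h$ belongs to the field $F$ generated over $\mathbb C$ by $x$ and the preceding generators. The function $h$ has a simple zero at a point $q$ and is positive to its right. The successive points $q$ are
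$$0<x_1<\chi(0)<\chi(x_1)<\chi^2(0)<\cdots.$$
So all elements of $F$ are meromorphic near $[q,\infty[$.

Let $b\in F(h^r)$ be analytic near $[q,\infty[$. Continuation around $q$ multiplies $h^r$ by $e^{2\pi ir}$, and fixes $b$ and $F$. We claim that $b\in F$.

- If $r$ is rational, write $b$ as a polynomial in $h^r$ of degree less than the denominator of $r$, and average over the continuations.
- If $r$ is irrational, write $b=Q_1(h^r)/Q_2(h^r)$ with $Q_1,Q_2$ polynomials over $F$. The polynomial $Q_1-bQ_2$ has infinitely many roots, so it is zero.

By descending induction on the generators, the components of $\tilde a$ lie in $\mathbb C(x)$. They are analytic at $0$.

(ii) If $a\neq0$, apply (i) to $a$ and to $1/a$. Then $a(0)$ is finite and nonzero, so $\beta^{i/\sigma}f'(y)^{i/\sigma-w}\to1$ as $y\to0$. This is impossible, since $f'(0)=\infty$ and $\beta<1$.

Q.E.D.

Part (i) also applies to affine equations, by adjoining a component equal to $1$.

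**Proposition 3** *If $\delta<1$, equation (11) has no formal solution.*

**Proof:** *Step 1: $P_0=1$.* Inverting the triangular substitution (12) turns (13) into a system $a\circ f=Ma$ over $\mathcal B$ for the coefficients of $P_0$. By Lemma 6, these coefficients are regular at $0$. Let $\bar P\ne0$ be the part of $P_0$ of weight $w$, evaluated at $y=0$.

Let $\mathcal G$ be the unipotent group of jets $\phi(s)=s+a_2s^2+\dots+a_{n+1}s^{n+1}$. It acts on functions with $c(0)=1$ by $c\mapsto((\phi')^{1/\sigma}c)\circ\phi^{-1}$. On the derivatives $Z_j=c^{(j)}(0)$, this action is (12) with $\phi$ in place of $f$.

In (13), put $z_j=y^{-j}Z_j$, multiply by $(yf')^w$, and let $y\to0$. We have
$$yf'\to0,\qquad \frac{y^mf^{(m+1)}}{f'}\to(\alpha-1)\cdots(\alpha-m).$$
The terms of weight less than $w$ disappear. We find that $\bar P$ is invariant under $\phi(s)=((1+s)^\alpha-1)/\alpha$.

The stabilizer of $\bar P$ is an algebraic subgroup of a unipotent group. Its Lie algebra therefore contains
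$$\log\phi=\left(\frac{\alpha-1}{2}s^2+\frac{1-\alpha^2}{12}s^3+\cdots\right)\partial_s.$$
This Lie algebra is stable under dilations of $s$, because $\bar P$ is homogeneous for the weight. So it contains $s^2\partial_s$ and $s^3\partial_s$, which generate the Lie algebra of $\mathcal G$. Hence $\bar P$ is invariant under $\mathcal G$.

The jet $s+s^{j+1}$ fixes $Z_1,\dots,Z_{j-1}$ and adds $(j+1)!/\sigma$ to $Z_j$. So no $Z_j$ can be the last variable occurring in $\bar P$. Thus $w=0$ and $P_0=1$.

*Step 2: first order.* Divide $P$ by its value at $z=0$. Then $\ln P=cQ_1+c^2Q_2+\cdots$, where the $Q_i\in K[z]$ have no constant term, and
$$\Phi^*\ln P-\ln P\equiv N\left(p_1+\tfrac12p_1^2+\cdots\right)\pmod{K[[c]]}.\tag{14}$$
By (12) and Lemma 6(ii), every monomial of highest weight in $Q_i$ also occurs in $\Psi^*(c^iQ_i)-c^iQ_i$. So the terms of degree $1$ in (14) give $Q_1=az_1$, with
$$\frac{\rho}{f'}\;a\circ f-a=N.\tag{15}$$
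By Lemma 6(i), $a$ is a nonzero rational function.

Suppose $\sigma\ne1$, and let $a\sim a_0y^j$ at infinity. The first term of (15) is
$$\mathrm{const}\cdot y^j\left(1+\Big(j+\frac\alpha\sigma-\alpha\Big)\frac A\gamma\,y^{\alpha-1}+o(y^{\alpha-1})\right).$$
It equals the rational function $a+N$, so $j=\alpha(1-1/\sigma)$. This integer is nonzero and less than $1$, hence negative. Letting $y\to\infty$ in (15) gives $N=0$, a contradiction.

*Step 3: second order, for $\sigma=1$.* Now $\rho=\beta f'$. By Lemma 6(ii), the only solution of (15) is the constant $a=-N/(1-\beta)$. By (10), the terms of degree $2$ in (14) give
$$\Psi^*(c^2Q_2)-c^2Q_2\equiv\left(\tfrac N2-a\beta\right)p_1^2\pmod{Kc^2}.$$
Hence $Q_2=a_2z_1^2+a_1z_1$. Since $\Psi^*c=\beta f'c$ and $\Psi^*p_1=\beta(p_1+cf''/f')$, we obtain
$$\beta^2\,a_2\circ f-a_2=\tfrac N2-a\beta>0,\qquad a_1-\beta^2f'\;a_1\circ f=2\beta^2\,(a_2\circ f)\,\frac{f''}{f'}.$$
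By Lemma 6(ii), $a_2$ is a nonzero constant. By Lemma 6(i), $a_1$ is bounded near $0$. As $y\to0$, the left side of the second equation is $O(y^{\alpha-1})$, while the right side is equivalent to a nonzero multiple of $1/y$. This is a contradiction.

Q.E.D.

### 5.2 Complete depreciation

**Proposition 4** *If $\delta=1$ and $\theta\ne0$, equation (11) has no formal solution.*

**Proof:** Here $f(y)=Ay^\alpha$, and every element of $K$ is a quotient of finite sums of real powers of $y$. Put
$$r=\frac1\sigma-1\ne0,\qquad \xi=\sigma\ln c-\ln y,\qquad \xi_j=\vartheta^j\xi,\qquad \vartheta=y\frac{d}{dy},$$
where $d/dy$ is the total derivative. Then $K[z_1,\dots,z_n]=K[\xi_1,\dots,\xi_n]$, and we give $\xi_j$ the weight $j$. Since $\Psi^*\xi=\xi+\ln(\alpha\beta)$, we have $\Psi^*\xi_j=\alpha^{-j}\xi_j$.

Normalize $P$ so that, in these variables, a coefficient of $P_0$ of highest weight $w$ equals $1$. Then $\Psi^*P_0=\alpha^{-w}P_0$. A nonzero coefficient $a$ of weight $w'$ satisfies $a(Ay^\alpha)=\alpha^{w'-w}a(y)$. Comparing dominant terms at $0$ shows that $a(0)$ is finite and nonzero, and that $w'=w$. The function $a-a(0)$ satisfies the same equation, so it vanishes. Thus $P_0$ is homogeneous of weight $w$, with constant coefficients.

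Let $\mathcal X$ be the part of $S^*$ that raises the degree in $c$ by one. It is a derivation. With $\xi_0=\xi$, the chain rule gives
$$\mathcal X\xi_0=\frac cy,\qquad \mathcal X\xi_{j+1}=\vartheta(\mathcal X\xi_j)+\xi_{j+1}\,\vartheta\!\left(\frac cy\right),\qquad \vartheta\!\left(\frac cy\right)=\frac cy\left(r+\frac{\xi_1}{\sigma}\right).$$
By induction, $\mathcal X\xi_j=\frac cy(r^j+H_j)$, where $H_j$ is a real polynomial in $\xi_1,\dots,\xi_j$ without constant term. The terms of degree $1$ in (11) give, for some $b\in K$,
$$\alpha^w\Psi^*(cP_1)-cP_1=\left(bc+\frac{Nc}{\sigma y}(1+\xi_1)\right)P_0-\mathcal XP_0.$$

If $w=0$, the part of weight $1$ on the right is $Nc\,\xi_1/(\sigma y)$. If $w\ge1$, let $\xi_j$ be the last variable occurring in $P_0$. The part of weight $w-j$ on the right is then $-\frac cy\,r^j\,\partial P_0/\partial\xi_j$.

In both cases some monomial has, on the right, a coefficient $\nu c/y$ with $\nu$ a nonzero constant. Write its coefficient in $P_1$ as $y^{-1/\sigma}h(y)$. For a constant $m>0$, we get
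$$m\,h(Ay^\alpha)-h(y)=\nu y^r.\tag{16}$$

Put $x=y^r$ and let $x\to\infty$. Then $h$ is the sum of a bounded function and finitely many terms $h_ix^{e_i}$, with $h_i\ne0$ and $e_1>\dots>e_l>0$. If $l=0$, the left side of (16) is bounded. If $l\ge1$, it contains the two distinct powers $x^{e_1}$ and $x^{\alpha e_l}$, with nonzero coefficients. In neither case can it equal $\nu x$.

Q.E.D.

## 6 Closed Forms of the Value Function

**Theorem 1** *Assume (H1), (H2) and (H3). The following are equivalent:*

*(i) $\theta=0$ and $\delta=1$;*

*(ii) $V$ is differentially algebraic on some open interval;*

*(iii) $g$ is differentially algebraic on some open interval;*

*(iv) $C$ is differentially algebraic on some open interval.*

**Proof:** By Lemma 1, a differential equation satisfied by one of these functions on an interval is satisfied on all of $]0,\infty[$. By (1) and the stability properties of the class, (ii), (iii) and (iv) are equivalent.

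Under (i), we have the Brock–Mirman policy $g(k)=\alpha\beta Ak^\alpha$, so (iii) holds. If (i) fails and (iv) holds, Proposition 2 yields a formal solution of (11). This contradicts Proposition 3 or Proposition 4.

Q.E.D.

**Corollary 1** *Assume (H1), (H2), (H3) and $(\theta,\delta)\ne(0,1)$.*

*(i) No arc of the graph of $V$ or of $g$ has a nonconstant parametrization by two differentially algebraic functions.*

*(ii) No nonconstant, positive, differentially algebraic function $k(t)$ satisfies $k(t+1)=g(k(t))$ for all large real $t$.*

**Proof:** In (i), invert the first coordinate locally and compose it with the second. This contradicts Theorem 1. For (ii), apply (i) to $t\mapsto(k(t),k(t+1))$.

Q.E.D.

**Comparison with earlier results**

The economic literature on closed forms is mainly constructive. Benhabib and Rustichini (1994) obtain solvable discrete-time models by matching a CES technology to the utility function. Xie (2002) studies which pairs of utility and production functions yield explicit dynamics, with necessary and sufficient conditions in continuous time. Roulleau-Pasdeloup (2026) gives closed form approximations, also in continuous time. Theorem 1 has no analogue there, since the Hamilton–Jacobi–Bellman equation is itself a differential equation.

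The idea that a minimal differential equation must divide its own transform, used in Proposition 2, goes back to Hölder's (1887) theorem on the Gamma function. Ritt (1926) and Becker and Bergweiler (1995) prove results of this kind for the conjugating functions of rational maps in one variable. Adamczewski, Dreyfus and Hardouin (2021) treat linear difference equations. These theorems do not apply to the Euler equation, which is nonlinear, of second order, and in general not algebraic.

Expanding an invariant along a particular solution is the method of Ziglin and of Morales and Ramis. Casale and Roques (2008) develop it for rational symplectic maps. It excludes first integrals, but by itself it does not exclude a formula for one particular invariant curve. Proposition 1 provides the passage from the single optimal curve to the whole dynamics.

## 7 Examples and Applications

### 7.1 Example 1: returns unbounded below

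Take Example 2 of Le Van and Morhaim (2002), where $\theta<0$, with the technology (H2) and $\delta>0$. They show that $V=\lim_mT^m0$, where $T$ is the Bellman operator. If $\alpha$ and $\theta$ are rational, each iterate $T^m0$ is semialgebraic. By Theorem 1, the limit satisfies no algebraic differential equation, whatever the values of $A$, $\beta$ and $\delta$.

### 7.2 Example 2: logarithmic utility

In their Example 4, with the technology (H2) and $\delta=1$,
$$V(k)=\frac{\alpha}{1-\alpha\beta}\ln k+\mathrm{const}.$$
For every $\delta<1$, however close to $1$, the value function is not differentially algebraic.

### 7.3 Example 3: exogenous technical progress

Suppose that labor efficiency grows by a factor $G\ge1$, with $\beta G^\theta<1$. In efficiency units, and after rescaling consumption, the model satisfies (H1)–(H3) with $A$, $1-\delta$ and $\beta$ replaced by $A/G$, $(1-\delta)/G$ and $\beta G^\theta$. So its policy is differentially algebraic if and only if $\theta=0$ and $\delta=1$.

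**Remark 1** *Assumption (H2) cannot simply be dropped. The AK model and the CES models of Benhabib and Rustichini have closed forms with $\theta\ne0$. We do not classify the solvable CES models, and we do not treat random shocks.*
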